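\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\llbracket #1\rrbracket}

\title{Effective Depth: Locating the Lipschitz Threshold\\ of Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the residual weight $\alpha$ of a deep Transformer must be for the whole network to have a bounded Lipschitz constant. At depth $L$, multiplying layerwise bounds as in LipsFormer suggests $\alpha=1/L$, while signal propagation on a fixed input suggests $\alpha=1/\sqrt L$. We show that the answer depends on the number of tokens $N$ and on the scale $\tau$ of the attention logits. For a spectrally initialized network of cosine attention and feed-forward blocks, with width at least $L$, the critical weight is $1/\Leff$ up to an arbitrarily small power of $L$, where
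\[
\Leff=\sqrt L+\min\{L,\,N,\,e^{\tau}\}.
\]
Below this threshold the Lipschitz constant tends to at most one, uniformly over bounded inputs and over a neighborhood of the initial weights. Above it the Lipschitz constant grows faster than every polynomial in $L$. For long contexts and sharp attention, the layerwise product bound is attained up to a constant factor in the exponent, although the layers are independent and the Jacobian at a fixed input is close to the identity.
\end{abstract}

\section{Introduction}

Transformers~\cite{vaswani} are built by stacking residual blocks, and a common way to stabilize a deep stack is to multiply each residual branch by a small weight $\alpha$. LipsFormer, due to Qi et al.~\cite{qi}, turns this into a design principle. Every branch is made $\kappa$-Lipschitz, so that a network of $L$ blocks has Lipschitz constant at most $\exp(\kappa\alpha L)$. The choice $\alpha=1/L$ then removes the dependence on depth.

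This argument does not tell us whether $1/L$ is needed. The product bound allows all layers to stretch the same direction, which looks implausible for independently initialized layers. Indeed, the ablations in~\cite{qi} train successfully with much larger weights. To know what Lipschitz continuity requires of an architecture, we have to estimate the true Lipschitz constant of the deep network from both sides.

Earlier results fall into four groups. (1) \emph{Single attention layers.} Kim et al.~\cite{kim} showed that dot-product attention has no global Lipschitz constant, and later work quantified its sensitivity on bounded inputs~\cite{castin,emadi}. (2) \emph{Layerwise composition.} Scaling by $1/L$ gives depth-independent bounds for arbitrary weights of bounded norm~\cite{qi,large,wong}. These are sufficient conditions, and Wong et al.~\cite{wong} leave the $1/\sqrt L$ scaling open. (3) \emph{Signal propagation.} For an input independent of the weights, $1/\sqrt L$ is the natural scale of residual networks~\cite{hayou,marion,yang} and of random Transformers~\cite{fedorov,koubbi}. A Lipschitz constant, however, is a supremum over inputs chosen after the weights. (4) \emph{Rough path estimates.} Bayer et al.~\cite{bayer} obtained input-uniform stability for residual networks with Brownian-like weights. Their analysis does not address attention or a growing number of tokens.

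In this paper we find the threshold, and it agrees with neither $1/L$ nor $1/\sqrt L$ in general. One token can be aligned with only a few independent layers. Attention, however, lets each layer select its own tokens from the context. A context can therefore hold separate instructions for about $\min\{L,N,e^\tau\}$ layers and make all of them stretch one direction. We construct such a context, and we prove that no input causes instability at a substantially smaller $\alpha$.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that the network is Lipschitz in its input and in its weights, with constants at most $2$, when $\alpha\Leff$ is small (Theorem~\ref{thm:upper}). These are the two stability conditions proposed in~\cite{qi}, whose analysis treats the first.
\item We prove that about $\min\{L,N,e^\tau\}$ independent random layers can be made to amplify the same perturbation (Theorem~\ref{thm:lower}). For long contexts and sharp attention, this shows that the product bound is tight (Corollary~\ref{cor:tight}).
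\item Together, the two bounds identify the critical residual weight as $1/\Leff$ for every context length (Theorem~\ref{thm:main}).
\end{itemize}

\section{Preliminaries}

An input is a sequence $X=(x_1,\dots,x_N)$ of tokens in $\R^D$. We write $|x|$ for the Euclidean norm, $\|W\|$ for the operator norm of a matrix, and $\|X\|=\max_i|x_i|$. In this norm a single block has a Lipschitz bound independent of $N$, so any dependence on $N$ that we find comes from depth.

\begin{definition}
The Lipschitz constant of $F$ on inputs of radius $R$ is
\[
\Lip_R(F)=\sup\Big\{\frac{\|F(X)-F(X')\|}{\|X-X'\|}\;:\;X\ne X',\ \|X\|,\|X'\|\le R\Big\}.
\]
\end{definition}

Put $\rho(z)=(|z|^2+\epsilon)^{-1/2}$ and $\phi(z)=\rho(z)z$.

\begin{definition}\label{def:net}
For even $L$, a LipsFormer with $L$ residual blocks is the map $F:X^0\mapsto X^L$ given by $X^{l+1}=X^l+\alpha f_l(X^l)$. For even $l$, the branch is scaled cosine similarity attention,
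\[
f_l(X)_i=\nu\sum_jP_{ij}v_j,\qquad P_{ij}=\frac{e^{\tau s_{ij}}}{\sum_{j'}e^{\tau s_{ij'}}},\qquad s_{ij}=\ip{q_i}{k_j},
\]
where $q_i=\phi(Q_lx_i)$, $k_j=\phi(K_lx_j)$ and $v_j=\phi(V_lx_j)$. For odd $l$, the branch is feed-forward,
\[
f_l(X)_i=g_l(x_i),\qquad g_l(x)=\gamma^{-1}B_l\,\sigma(\gamma A_lx).
\]
Under spectral initialization, all matrices are independent copies of $G/\|G\|$, where $G$ is a $D\times D$ standard Gaussian matrix.
\end{definition}

The activation $\sigma$ is $C^3$, vanishes at $0$, and has bounded first three derivatives, as GELU does. The gain is any $\gamma\in(0,\sqrt D]$. The value $\gamma=1$ corresponds to~\cite{qi}, and $\gamma=\sqrt D$ gives unit tokens preactivations of order one.

Definition~\ref{def:net} is the single-head core of LipsFormer, without convolutions, patch merging or DropPath. At initialization CenterNorm is a projection times a factor close to one. We take the centered subspace as the token space on which the weights act, and we drop that factor, as the analysis in~\cite{qi} does.

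Throughout, $\nu,\epsilon>0$ and $\sigma$ are fixed, and
\[
D\ge L,\qquad \tau\ge1,\qquad R\ge1,\qquad 0<\alpha\le1,\qquad \Lambda=\max\{2,\log D,\tau,R\}.
\]
There is no restriction on $N$. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $\nu,\epsilon,\sigma$ and on the parameter $\delta$ when one is present. We write $a\lesssim b$ for $a\le\Lambda^Cb$. \emph{With high probability} means with probability at least $1-C/D$, so we may assume that $D$ is large.

A dot denotes the derivative in a direction $H=(h_1,\dots,h_N)$. Since $\phi'(z)=\rho(z)(I-\phi(z)\phi(z)^\top)$, an attention block satisfies
\begin{equation}\label{eq:der}
\begin{gathered}
(f_l'(X)H)_i=\nu\sum_jP_{ij}\,\omega_{ij},\qquad
\omega_{ij}=\dot v_j+\tau\Big(\dot s_{ij}-\sum_{j'}P_{ij'}\dot s_{ij'}\Big)v_j,\\
\dot v_j=\rho(V_lx_j)\big(V_lh_j-\ip{v_j}{V_lh_j}v_j\big).
\end{gathered}
\end{equation}
The product bound of~\cite{qi} takes the following form in our norm.

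\begin{lemma}\label{lem:product}
If all matrices have norm at most $2$, then every $f_l$ is $\kappa$-Lipschitz with $\kappa=C\tau$, and $\Lip_\infty(F)\le\exp(C\tau\alpha L)$.
\end{lemma}
\begin{proof}
We have $|\phi|\le1$ and $\|\phi'\|\le\epsilon^{-1/2}$. Hence $|\dot s_{ij}|,|\dot v_j|\le C\|H\|$ and $|\omega_{ij}|\le C\tau\|H\|$. Also $\|g_l'\|\le C$. Multiply the bounds $1+\alpha\kappa$ over the blocks.
\end{proof}

\section{A Condition for Stability across Depth}

A worst-case input depends on all the weights, so its hidden states are not independent of later layers. We replace independence by a deterministic condition that holds for all inputs at once.

A \emph{path} is a sequence $x=(x^0,\dots,x^n)$ of vectors, with $n\le L$. Its $2$-variation and its path norm are
\[
[x]=\max_{l_0<\dots<l_p}\Big(\sum_{i<p}|x^{l_{i+1}}-x^{l_i}|^2\Big)^{1/2},\qquad \|x\|_*=\max_l|x^l|+[x].
\]
We write $\|x\|_{*,n}$ for the norm of a path restricted to $\{0,\dots,n\}$. For vectors $v^l$ indexed by any set of layers, let
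\[
\fn{v^l}=\sup_{|z|=1}\Big(\sum_l\ip{z}{v^l}^2\Big)^{1/2}.
\]
This norm equals $1$ for orthonormal vectors and $\sqrt L$ for $L$ copies of a unit vector. For scalars $c_l$ we have $\fn{c_lv^l}\le\max_l|c_l|\,\fn{v^l}$. Applying Cauchy--Schwarz on each interval of a partition gives
\begin{equation}\label{eq:sum}
\Big\|\Big(\sum_{l<n}c_lv^l\Big)_n\Big\|_*\le2\Big(\sum_lc_l^2\Big)^{1/2}\fn{v^l}.
\end{equation}

For two sets of weights, let $d(W,W')^2$ be the sum, over all matrices of the network, of the squared operator norms of their differences. Let $\mathcal W$ be the set of weights within distance $1$ of the initial ones. It allows every matrix to move by order $L^{-1/2}$, in arbitrarily correlated directions.

\begin{proposition}[Incoherence]\label{prop:inc}
With high probability, the following hold for all weights in $\mathcal W$ and all paths $x,y,h$:
\begin{enumerate}[label=\textup{(I\arabic*)}]
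\item $\fn{V_lh^l}\lesssim\|h\|_*$;
\item $\big(\sum_l\ip{Q_lx^l}{K_ly^l}^2\big)^{1/2}\lesssim\|x\|_*\|y\|_*$;
\item if $\|x\|_*\le2R$, then $\fn{g_l'(x^l)h^l}\lesssim\|h\|_*$ and $\fn{g_l(x^l)}\lesssim1$.
\end{enumerate}
\end{proposition}

Here $l$ runs over the layers at which the expressions are defined. The proof is in Appendix~\ref{app:inc}. Condition (I2) says that two tokens of bounded path norm can match strongly in only a few layers, however they are chosen.

\section{The Effective Depth of LipsFormer}

\subsection{Modules along a Path}

In this subsection the matrices have norm at most $2$ and satisfy (I1)--(I3). We consider arbitrary paths $x_j,h_j$, $1\le j\le N$, on $\{0,\dots,n\}$ with $n<L$, such that
\[
\|x_j\|_*\le2R,\qquad\|h_j\|_*\le a.
\]
They need not be trajectories of the network. A superscript $l$ denotes evaluation of block $l$ at $(X^l,H^l)$.

\subsubsection{Scaled Cosine Similarity Attention}

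\begin{lemma}\label{lem:att}
For all $i,j$ we have $\sum_l(s_{ij}^l)^2\lesssim1$, $\fn{v_j^l}\lesssim1$ and $\fn{\omega_{ij}^l}\lesssim a$.
\end{lemma}
\begin{proof}
The first two bounds follow from (I2), (I1) and $\rho\le\epsilon^{-1/2}$. By~\eqref{eq:der}, $\omega_{ij}^l$ is a combination of $V_lh_j^l$ and $v_j^l$ with coefficients bounded by $C$ and $C\tau a$, respectively. This gives the third.
\end{proof}

The context length enters through the \emph{attention load} of token $i$,
\[
\Gamma_i=\sum_j\Big(\sum_l(P_{ij}^l)^2\Big)^{1/2}.
\]
Over the whole network, the load has order $\sqrt L$ if every layer uses the same attention weights. It has order $L$ if every layer selects a different token.

\begin{lemma}\label{lem:load}
For every $i$, $\Gamma_i\lesssim\Leff:=\sqrt L+\min\{L,N,e^\tau\}$.
\end{lemma}
\begin{proof}
Let $S=\max_j\sum_l(s^l_{ij})^2\lesssim1$ and $\bar s^l=N^{-1}\sum_js^l_{ij}$. By convexity $\sum_l(\bar s^l)^2\le S$, so at most $\tau^2S$ layers have $\tau\bar s^l<-1$. Each layer adds at most $\sum_jP^l_{ij}=1$ to $\Gamma_i$.

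In the remaining layers, Jensen's inequality bounds the softmax denominator below by $N/e$. For each $j$, at most $\tau^2S$ of these layers have $\tau s^l_{ij}>1$, and in them $P^l_{ij}\le\min\{1,e^{1+\tau}/N\}$. In the others $P^l_{ij}\le e^2/N$. Therefore
\[
\Gamma_i\le\tau^2S+\tau\sqrt S\min\{N,e^{1+\tau}\}+e^2\sqrt L.
\]
Combine this with the trivial bound $\Gamma_i\le L$.
\end{proof}

\subsubsection{Weighted Residual Shortcut}

The shortcut accumulates the outputs of the branches, and the load controls the result.

\begin{lemma}\label{lem:res}
The partial sums of $\alpha f_l(X^l)_i$, $0\le l\le n$, have path norm $\lesssim\alpha(\Gamma_i+\sqrt{n+1})$. Those of $\alpha(f_l'(X^l)H^l)_i$ have path norm $\lesssim\alpha(\Gamma_i+\sqrt{n+1})\,a$. Both bounds remain true if any set of terms $(l,j)$ is deleted from the attention sums and from $\Gamma_i$.
\end{lemma}
\begin{proof}
For the feed-forward blocks use~\eqref{eq:sum} with $c_l=1$, and (I3). For the attention blocks fix $j$, use~\eqref{eq:sum} with $c_l=P_{ij}^l$ (or $0$ for a deleted term) and Lemma~\ref{lem:att}, and sum over $j$.
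\end{proof}

\subsection{Lipschitz Constant of the Network}

\subsubsection{Upper Bound}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds with high probability. If $\alpha\Leff\le\Lambda^{-C}$, then for all inputs with $\|X\|,\|X'\|\le R$ and all $W,W'\in\mathcal W$,
\[
\big\|(F_W(X)-X)-(F_{W'}(X')-X')\big\|\le\Lambda^C\alpha\Big(\Leff\|X-X'\|+\sqrt L\;d(W,W')\Big).
\]
In particular, $\Lip_R(F_W)\le1+\Lambda^C\alpha\Leff\le2$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since the bound is uniform over $\mathcal W$, it holds along any training run for as long as the weights stay in that set.

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For each $\delta\in(0,\frac12]$ there are constants $c,C,R_0>0$ such that, for $R\ge R_0$, each of the following holds with high probability at initialization.
\begin{enumerate}[label=\textup{(\alph*)}]
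\item $\log\Lip_R(F)\ge c\alpha^2L-\Lambda^C\alpha$.
\item If $m$ is a positive integer with
\[
m\le\min\Big\{\frac L2,\ \frac{N-1}2,\ e^{(1-\delta)\tau}\Big\}
\quad\text{and}\quad
\alpha\sqrt m+\sqrt{\frac{\log D}{D}}\le\Lambda^{-C},
\]
then $\log\Lip_R(F)\ge c\tau\alpha m-\Lambda^C(\alpha\sqrt L+\alpha^2L)$.
\end{enumerate}
\end{theorem}

Part (a) is the familiar growth of a product of random matrices. The new mechanism is in part (b). We take one probe token and, for each of $m$ attention layers, two groups of context tokens that only this layer selects. The probe divides its attention between the two groups. A small displacement of the probe along a fixed direction $u$ shifts attention toward one group, whose value pushes the probe further along $u$. Thus every one of these layers amplifies the same perturbation.

The difficulty is that this balance is exponentially unstable, and that the context tokens drift before their layer is reached. We therefore prescribe each context token at the layer that reads it, and obtain the input from Brouwer's fixed point theorem. The proof is in Appendix~\ref{app:lower}.

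\subsubsection{The Critical Residual Weight}

\begin{theorem}\label{thm:main}
For each $\delta\in(0,\frac14]$ there is $R_0$ with the following property. Let $L\to\infty$ with $D\ge L$, $R\ge R_0$ and $\Lambda=L^{o(1)}$, and let $N$ depend arbitrarily on $L$. With probability tending to one at initialization,
\[
\begin{aligned}
\Lip_R(F)&\le1+L^{-\delta/2}&&\text{if }\ \alpha\le L^{-\delta}/\Leff,\\
\Lip_R(F)&\ge\exp(L^{\delta/2})&&\text{if }\ \alpha\ge L^{\delta}/\Leff.
\end{aligned}
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Table~\ref{tab:regimes} lists the three regimes.

\begin{table}[ht]
\centering
\begin{tabular}{cc}
\toprule
Context length and logit scale & Critical residual weight\\
\midrule
$\min\{N,e^\tau\}\le\sqrt L$ & $1/\sqrt L$\\
$\sqrt L\le\min\{N,e^\tau\}\le L$ & $1/\min\{N,e^\tau\}$\\
$\min\{N,e^\tau\}\ge L$ & $1/L$\\
\bottomrule
\end{tabular}
\caption{The threshold of Theorem~\ref{thm:main}, up to an arbitrarily small power of $L$.}
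\label{tab:regimes}
\end{table}

\section{Consequences}

\subsection{Comparison with Known Scaling Rules}

In the last regime we can determine the logarithm of the Lipschitz constant up to a constant factor.

\begin{corollary}\label{cor:tight}
There are constants $c,C,R_0>0$ such that, if $N>L$, $\tau\ge2\log L$, $R\ge R_0$, $L\ge\Lambda^C$ and $\alpha\le\Lambda^{-C}L^{-1/2}$, then with high probability
\[
c\,\tau\alpha L\le\log\Lip_R(F)\le C\,\tau\alpha L.
\]
\end{corollary}

So Lemma~\ref{lem:product} has the right exponent, and no better estimation method can remove the need for $1/L$ scaling in this regime. Inputs chosen before the weights behave very differently.

\begin{proposition}\label{prop:fixed}
Let $\|X\|\le R$, with $X$ independent of the weights, and let $\alpha\sqrt L\le\Lambda^{-C}$. With probability at least $1-C/D-LN^2e^{-D/(2\tau^2)}$, we have $\|F'(X)H-H\|\lesssim\alpha\sqrt L\,\|H\|$ for all $H$.
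\end{proposition}

For example, take $D=L$, $N=L+1$, $\tau=2\log L$ and $\alpha=L^{-3/4}$. The Jacobian at any fixed input tends to the identity, while the Lipschitz constant on a fixed ball is $\exp(\Theta(L^{1/4}\log L))$.

\subsection{Role of Each Component}

\textbf{Context length.} With sharp attention, the threshold starts to move at about $\sqrt L$ tokens and reaches $1/L$ at about $L$ tokens. A network that is stable on all short inputs can thus be unstable on longer ones, with the same weights and the same layerwise bounds.

\textbf{Logit scale.} If $\tau\le\frac12\log L$, then $\Leff\le2\sqrt L$ for every $N$. Bounding the logits therefore permits nearly $1/\sqrt L$ scaling at unlimited context length. Raising $\tau$ from $\frac12\log L$ to $\log L$ only doubles the layerwise bound $\kappa$, but for long contexts it divides the critical weight by about $\sqrt L$.

\textbf{Input radius.} Without feed-forward blocks, the threshold holds for the global Lipschitz constant. Theorem~\ref{thm:lower} already gives the lower bound, and the upper bound is as follows.

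\begin{proposition}\label{prop:global}
Let $\sigma=0$ and omit $R$ from the definition of $\Lambda$. If $\alpha\Leff\le\Lambda^{-C}$, then with high probability $\Lip_\infty(F)\le1+\Lambda^C\alpha\Leff$ at initialization.
\end{proposition}

The results of this section are proved in Appendix~\ref{app:main}.

\section{Conclusion}

The residual weight at which a random LipsFormer loses its bounded Lipschitz constant is set by the effective depth $\sqrt L+\min\{L,N,e^\tau\}$. The rules $1/\sqrt L$ and $1/L$ are the two ends of this formula.

The result is asymptotic, and its constants depend on $\epsilon$, so it does not give a numerical threshold for a particular model. It concerns Lipschitz continuity and makes no claim about the convergence of an optimizer. In the middle regime we locate the threshold but do not determine the exact growth rate above it. Networks with many heads, or with width smaller than their depth, also remain to be treated.

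\appendix

\section{Auxiliary Estimates}

We use the following standard facts; see~\cite{vershynin} for (S2) and~\cite[Theorem II.13]{ds} for (S3).
\begin{enumerate}[label=(S\arabic*)]
\item A spectrally initialized matrix $W$ has norm $1$. Its law is invariant under transposition and under multiplication by an orthogonal matrix on either side.
\item If $Y\in\R^n$ is rotation invariant and $|Y|\le1$, then $\Pr(|\ip zY|>t)\le2e^{-nt^2/2}$ for $|z|\le1$. A $1$-Lipschitz function of a uniform point of the unit sphere deviates from its mean, or from its median, by more than $t$ with probability at most $2e^{-cnt^2}$.
\item For $n\le D$, the singular values of a $D\times n$ standard Gaussian matrix lie in $[\sqrt D-\sqrt n-t,\sqrt D+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$.
\end{enumerate}
Fix a unit vector $z$ and $\theta\in(0,1)$. Apply (S3) to $G$, to $Gz$, and to the first $\lceil(1-\theta)D\rceil$ columns of $G$. Outside an event of probability exponentially small in $D$, we get $\|G\|\le3\sqrt D$, $|Gz|\ge\frac34\sqrt D$, and a least singular value of at least $\theta\sqrt D/4$ for the submatrix. Hence
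\begin{equation}\label{eq:sv}
|Wz|\ge\tfrac14,\qquad\text{and at least $(1-\theta)D$ singular values of $W$ are at least }\theta/12.
\end{equation}

Call a random variable $Z$ \emph{small} if $\mathbb E\exp(DZ^2/b^2)\le2$ for some $b\lesssim1$. Equivalently, it has sub-Gaussian tails at a scale $\lesssim D^{-1/2}$. The sum of two small variables is small.

\begin{lemma}\label{lem:net}
Let $\Xi$ lie in a ball of radius $5R$ in a Euclidean space of dimension at most $4D$. Let $Z_l$ be at most $L$ independent random functions on $\Xi$, each $CD$-Lipschitz, with $Z_l(\xi)$ small uniformly in $l$ and $\xi$. Then $\sup_\xi\sum_lZ_l(\xi)^2\lesssim1$ with probability at least $1-e^{-D}$.
\end{lemma}
\begin{proof}
The set $\Xi$ has a $D^{-2}$-net whose cardinality has logarithm $\lesssim D$. At each point, Markov's inequality gives $\Pr(\sum_lZ_l(\xi)^2>t)\le2^Le^{-Dt/b^2}$. Since $L\le D$, a union bound succeeds with some $t\lesssim1$. Moving to the nearest net point changes the vector $(Z_l(\xi))_l$ by at most $C\sqrt L/D$.
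\end{proof}

The next lemma is the dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{lem:dyadic}
Suppose that $\sum_l|Z_l(\xi)-Z_l(\xi')|^2\le b^2|\xi-\xi'|^2$ for all $\xi,\xi'\in\Xi$. Then every path $(\xi^l)$ in $\Xi$ satisfies
\[
\Big(\sum_l|Z_l(\xi^l)-Z_l(\xi^0)|^2\Big)^{1/2}\le b\,(1+\log_2L)\,[\xi].
\]
\end{lemma}
\begin{proof}
Let $\pi_k(l)=2^k\lfloor l/2^k\rfloor$. Then $Z_l(\xi^l)-Z_l(\xi^0)$ is the sum over $0\le k\le\log_2L$ of $Z_l(\xi^{\pi_k(l)})-Z_l(\xi^{\pi_{k+1}(l)})$. Fix $k$ and group the layers by $p=\pi_{k+1}(l)$. Within a group, a term vanishes unless $\pi_k(l)=p+2^k$. The squares of the nonzero terms therefore sum to at most $b^2|\xi^{p+2^k}-\xi^p|^2$. The intervals $[p,p+2^k]$ are disjoint, so the sum over groups is at most $b^2[\xi]^2$. Now use the triangle inequality over $k$.
\end{proof}

\section{Proof of Proposition~\ref{prop:inc}}\label{app:inc}

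\paragraph{Attention matrices.}
For fixed vectors in the unit ball, $\ip z{V_lh}$ and $\ip{Q_lx}{K_ly}$ are small at initialization, by (S1) and (S2). Lemma~\ref{lem:net} and homogeneity give, for all vectors,
\[
\sum_l\ip z{V_lh}^2\lesssim|z|^2|h|^2,\qquad\sum_l\ip{Q_lx}{K_ly}^2\lesssim|x|^2|y|^2.
\]
Passing to any weights in $\mathcal W$ changes the square roots of these sums by at most $|z||h|$ and $3|x||y|$, so the bounds persist. Lemma~\ref{lem:dyadic} with $\xi=h$ gives (I1). For (I2), scale the paths so that $\|x\|_*=\|y\|_*=1$, and use Lemma~\ref{lem:dyadic} with $\xi=(x,y)$ in the product of two unit balls. Its hypothesis follows from bilinearity.

\paragraph{Feed-forward matrices.}
Let $t=4\sqrt{\log D/D}$, so that $\gamma t\lesssim1$. For a vector $y$, let $y^\flat$ be obtained by clipping each coordinate to $[-t,t]$, and let $y^\sharp=y-y^\flat$.

If $Y$ is rotation invariant and $|Y|\le1$, then $|Y^\sharp|$ is small. Indeed, $y\mapsto|y^\sharp|$ is $1$-Lipschitz and nondecreasing along rays, so we may take $Y$ uniform on the sphere. Its median is then $0$, by a union bound over coordinates, and (S2) applies.

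Let $A_l,B_l$ be the initial matrices. For $|z|,|h|,|y|\le1$ and $|x|\le2R$, define
\[
Z_l(z,x,h)=\sum_k(B_l^\top z)^\flat_k\;\sigma'(\gamma A_lx)_k\,(A_lh)_k.
\]
Its derivative in $x$ along $y$ is
\[
Z_l'(z,x,h,y)=\gamma\sum_k(B_l^\top z)^\flat_k\;\sigma''(\gamma A_lx)_k\,(A_ly)_k\,(A_lh)_k.
\]
Given $A_l$ and the absolute values of the coordinates of $B_l^\top z$, the signs of these coordinates are independent and symmetric. Thus $Z_l$ is a Rademacher sum whose coefficient vector has norm at most $Ct$, and it is small by Hoeffding's inequality.

In $Z_l'$, split $A_ly=(A_ly)^\flat+(A_ly)^\sharp$. The first part gives a Rademacher sum with coefficient norm at most $C\gamma t^2\lesssim D^{-1/2}$. The second part is bounded by $C\gamma t\,|(A_ly)^\sharp|$. So $Z_l'$ is small too. Both functions are $CD$-Lipschitz in their arguments, and Lemma~\ref{lem:net} gives, uniformly,
\begin{equation}\label{eq:three}
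\sum_lZ_l^2+\sum_l(Z_l')^2+\sum_l|(B_l^\top z)^\sharp|^2\lesssim1.
\end{equation}
Fix $z$. By linearity in $h$ and integration along segments in $x$, the functions $Z_l$ satisfy the hypothesis of Lemma~\ref{lem:dyadic} in $\xi=(x,h)$ with $b\lesssim1$. Hence $\sum_lZ_l(z,x^l,h^l)^2\lesssim1$ whenever $\|x\|_*\le2R$ and $\|h\|_*\le1$.

Now let $g_l$ use matrices $\tilde A_l,\tilde B_l$ from $\mathcal W$. Then
\[
\ip z{g_l'(x)h}=\sum_k(\tilde B_l^\top z)_k\,\sigma'(\gamma\tilde A_lx)_k\,(\tilde A_lh)_k.
\]
Replacing the three factors in turn by those of $Z_l$ shows that
\[
\big|\ip z{g_l'(x)h}-Z_l(z,x,h)\big|\le C\Big(\|\tilde B_l-B_l\|+|(B_l^\top z)^\sharp|+(1+\gamma tR)\|\tilde A_l-A_l\|\Big).
\]
The right side does not depend on $x$ or $h$, and the sum of its squares is $\lesssim1$ by~\eqref{eq:three}. This proves the first bound in (I3). The second follows from $g_l(x)=\int_0^1g_l'(sx)x\,ds$. \qed

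\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Work on the event of Proposition~\ref{prop:inc}. Fix weights in $\mathcal W$ and an input with $\|X^0\|\le R$, and let $x_j$ be the trajectory of token $j$.

We first show by induction on $n$ that
\begin{equation}\label{eq:fwd}
\|x_j-x_j^0\|_{*,n}\le1\qquad\text{for all }j.
\end{equation}
This is trivial for $n=0$. If it holds for some $n<L$, then $\|x_j\|_{*,n}\le2R$. The increments up to time $n+1$ involve only $X^0,\dots,X^n$, so Lemmas~\ref{lem:load} and~\ref{lem:res} give $\|x_j-x_j^0\|_{*,n+1}\lesssim\alpha\Leff$. This is at most $1$ when the constant in the hypothesis is large enough.

Next, differentiate in an input direction $H^0$ and a weight direction $\dot W$. Let $d_l^2$ be the sum of the squared operator norms of the components of $\dot W$ in block $l$. The derivative obeys
\[
H^{l+1}=H^l+\alpha f_l'(X^l)H^l+\alpha E^l,
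\]
where $E^l$ is the derivative of $f_l$ with respect to its weights. As in Lemma~\ref{lem:product}, the bounds $\|X^l\|\le2R$ and $|\sigma(s)|\le C|s|$ give $\|E^l\|\le C\tau R\,d_l$. Let $a=\max_j\|h_j\|_*$ and $b=\max_j\|h_j-h_j^0\|_*$. Lemmas~\ref{lem:load} and~\ref{lem:res} yield
\[
b\lesssim\alpha\Leff\,a+\alpha\sum_ld_l,\qquad a\le\|H^0\|+b.
\]
The hypothesis lets us absorb the multiple of $b$ on the right. Therefore
\[
\|H^L-H^0\|\le b\lesssim\alpha\Leff\|H^0\|+\alpha\sqrt L\Big(\sum_ld_l^2\Big)^{1/2}.
\]
The input ball and $\mathcal W$ are convex, so integrating along a segment proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Growth at the Origin}

We prove part (a). The input $X=0$ is fixed by every block. By~\eqref{eq:der}, a direction with all tokens equal to $h^0\neq0$ keeps this form and evolves by $h^{l+1}=(I+\alpha J_l)h^l$. Here $J_l=\nu\epsilon^{-1/2}V_l$ for even $l$ and $J_l=\sigma'(0)B_lA_l$ for odd $l$. With $\hat h^l=h^l/|h^l|$,
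\[
\frac{|h^{l+1}|^2}{|h^l|^2}=\big(1+\alpha^2|J_l\hat h^l|^2\big)(1+\zeta_l),\qquad
\zeta_l=\frac{2\alpha\ip{\hat h^l}{J_l\hat h^l}}{1+\alpha^2|J_l\hat h^l|^2}.
\]
Given the earlier blocks, $J_l\hat h^l$ is bounded and rotation invariant, so $\zeta_l$ is symmetric. By (S2) and~\eqref{eq:sv}, with high probability $|\zeta_l|\le C\alpha\sqrt{\log D/D}$ for all $l$, and $|J_l\hat h^l|\ge c$ for all even $l$.

Apply Azuma's inequality to the $\zeta_l$ truncated at that level. Since $L\le D$, it gives $|\sum_l\zeta_l|\lesssim\alpha$ with high probability. Also $\sum_l\zeta_l^2\lesssim\alpha^2$. Taking logarithms and using $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le\frac12$ proves (a).

\subsection{Reference Tokens}

The rest of this appendix proves part (b). Put
\[
T=2m,\qquad\eta=\alpha\sqrt m+\sqrt{\log D/D}.
\]
By hypothesis, $\eta$ is below as large a fixed power of $1/\Lambda$ as we need. Thus each quantity that is $\lesssim\eta^{1/4}$ may be assumed smaller than any prescribed constant. Until Section~\ref{app:tail} we use only the first $T$ blocks, and we work on the event of Proposition~\ref{prop:inc} for those blocks.

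Fix orthonormal vectors $u_0,u$, a small constant $\theta$ and a large constant $r$. Let $K_l^\dagger$ be the pseudoinverse of $K_l$ after singular values below $\theta/12$ are set to zero. For even $l<T$ define
\[
b_l=rK_l^\dagger Q_lu_0,\qquad w_l=K_l^\top Q_lu+V_l^\top u,\qquad y_l^\pm=b_l\pm w_l.
\]
The \emph{reference points} are $0$, $ru_0$ and the $y_l^\pm$. Their norms are at most $R_0-1$, where $R_0=12r/\theta+3$. Write $z^\perp=z-\ip uzu$.

\begin{lemma}\label{lem:ref}
The constants $\theta,r$ can be chosen so that, with high probability, for all even $l<T$:
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\ip{\phi(rQ_lu_0)}{\phi(K_ly_l^\pm)}\ge1-\delta/2$;
\item $\ip{Q_lu}{K_lw_l}\ge c$ and $\ip u{V_lw_l}\ge c$;
\item $\ip{Q_lu_0}{K_lw_l}$, $\ip{K_lb_l}{K_lw_l}$ and $\ip{V_lb_l}{V_lw_l}$ are $O(\eta)$;
\item $\ip{Q_lz}{K_lz'}=O(\eta)$ for all pairs of reference points other than $(z,z')=(ru_0,y_l^\pm)$;
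\item $\fn{V_lb_l}\lesssim1$ and $\fn{(V_lw_l)^\perp}\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $O(D^3)$ inner products below to which we apply (S2). A union bound makes all of them $O(\sqrt{\log D/D})$ with high probability. We omit the index $l$ when possible.

(G1) By~\eqref{eq:sv}, $|Qu_0|\ge\frac14$, and the orthogonal projection $\Pi=KK^\dagger$ has rank at least $(1-\theta)D$. The direction of $Qu_0$ is uniform and independent of $\Pi$, so (S2) gives $|(I-\Pi)Qu_0|\le2\sqrt\theta\,|Qu_0|$. As $Ky^\pm=r\Pi Qu_0\pm Kw$ and $|w|\le2$,
\[
|Ky^\pm-rQu_0|\le(2\sqrt\theta+8/r)\,|rQu_0|,\qquad|rQu_0|\ge r/4.
\]
Choose $\theta$ small and $r$ large in terms of $\delta$ and $\epsilon$.

(G2) The two quantities are $|K^\top Qu|^2+\chi$ and $|V^\top u|^2+\chi$, where $\chi=\ip{K^\top Qu}{V^\top u}$. By independence and (S2), $\chi=O(\eta)$. By~\eqref{eq:sv}, $|K^\top Qu|\ge\frac1{16}$ and $|V^\top u|\ge\frac14$.

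(G3) Each quantity equals $\ip uY$ with $Y=(Q^\top K+V)y$, where $y$ is $K^\top Qu_0$, $K^\top Kb$ or $V^\top Vb$. Let $O$ be orthogonal with $Ou_0=u_0$. The substitution $(Q,V)\mapsto(QO,O^\top V)$ preserves the law of the weights, fixes $y$, and sends $Y$ to $O^\top Y$. Apply (S2) in the orthogonal complement of $u_0$.

(G4) If $z=ru_0$ and $z'$ is not one of $y_l^\pm$, then $K_lz'$ is independent of $Q_l$, and (S2) applies. Suppose now that $z=y_{l'}^\pm$, where $l'=l$ is allowed. The substitution $(K_{l'},V_{l'})\mapsto(K_{l'}O,V_{l'}O)$ sends $z$ to $O^\top z$. So $z$ is rotation invariant, and its components along $u_0,u$ are $O(\eta)$. Let $\tilde z$ be its remaining component. Replacing $Q_l$ by $Q_lO$, where $O$ is an independent uniform orthogonal matrix fixing $u_0$ and $u$, changes no reference point. Hence $\ip{Q_l\tilde z}{K_lz'}$ has the law of $\ip{O\tilde z}{Q_l^\top K_lz'}$, and (S2) applies.

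(G5) The vector $Vb$ is bounded and rotation invariant, since $b$ is independent of $V$. If $Ou=u$, the substitution $V\mapsto OV$ fixes $w$. So $(Vw)^\perp$ is rotation invariant in the orthogonal complement of $u$. Both sequences are independent over $l$. Apply Lemma~\ref{lem:net} to their inner products with a unit vector.
\end{proof}

We now assign a reference point $z_j$ to each token. Token $1$ is the probe, with $z_1=ru_0$. Let $N_0=\lfloor(N-1)/(2m)\rfloor\ge1$, and note that $N\le4mN_0$. For each even $l<T$ and each sign, take a separate group $I_l^\pm$ of $N_0$ other tokens, with reference point $y_l^\pm$. Put $I_l=I_l^+\cup I_l^-$. All remaining tokens have reference point $0$.

\subsection{Balancing One Layer}

Fix an even $l<T$ and omit it from the notation. For $|x-ru_0|\le\eta^{1/2}$ and $t\in[\frac12,\frac32]$, define
\[
\Psi^\pm(x,t)=\tau\ip{\phi(Qx)}{\phi(tKy^\pm)}+\log\big(t\,\rho(tVy^\pm)\big).
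\]
The first term increases with $t$, because $\ip{\phi(Qx)}{Ky^\pm}>0$ by (G1). The second has derivative $\epsilon/(t(t^2|Vy^\pm|^2+\epsilon))\ge c$.

By (G3), $|Ky^+|^2-|Ky^-|^2$ and $|Vy^+|^2-|Vy^-|^2$ are $O(\eta)$, and $\ip{Qx}{Kw}=O(\eta^{1/2})$. Hence $|\Psi^+(x,1)-\Psi^-(x,1)|\lesssim\eta^{1/2}$. It follows that the equation
\begin{equation}\label{eq:balance}
\Psi^+(x,1+\beta)=\Psi^-(x,1-\beta)
\end{equation}
has a unique solution $\beta=\beta_l(x)$ in $[-\frac12,\frac12]$. This solution is continuous in $x$, and $|\beta|\lesssim\eta^{1/2}$. Define the \emph{targets}
\[
\hat y_l^\pm(x)=(1\pm\beta_l(x))\,y_l^\pm.
\]
Call $X$ \emph{admissible at layer $l$} if $|x_1-z_1|\le\eta^{1/2}$, if $|x_j-z_j|\le\eta^{1/4}$ for all $j$, and if $x_j=\hat y_l^\pm(x_1)$ for $j\in I_l^\pm$.

\begin{lemma}\label{lem:one}
Let $X$ be admissible at layer $l$.
\begin{enumerate}[label=\textup{(\roman*)}]
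\item $P_{ij}\le e^2/N$, unless $i=1$ and $j\in I_l$.
\item $\sum_{j\in I_l}P_{1j}v_j=2\mu V_lb_l$ for a scalar $\mu\in[c,C]$.
\item There is a linear functional $\lambda_l$, with norm $\lesssim1$ and $\lambda_l(u)\ge c\tau$, such that for every $H$,
\[
\sum_{j\in I_l}P_{1j}\omega_{1j}=\lambda_l(h_1)V_lw_l+\chi_lV_lb_l+E_l,
\]
where the scalar $\chi_l$ and the vector $E_l$ satisfy $|\chi_l|\lesssim\|H\|$ and $|E_l|\lesssim\max_{j\ne1}|h_j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (G1), $s_{1j}\ge1-\delta$ for $j\in I_l$. By (G4), all other pairs have $s_{ij}=O(\eta^{1/4})$, so $\tau|s_{ij}|\le1$. Every softmax denominator is therefore at least $N/e$, which gives (i).

Let $Z$ be the softmax denominator of the probe. By~\eqref{eq:balance}, the number $\mu=(N_0/Z)\exp\Psi^\pm(x_1,1\pm\beta)$ does not depend on the sign, and
\begin{equation}\label{eq:pv}
P_{1j}v_j=\frac{\mu}{N_0}V(b\pm w)\qquad\text{for }j\in I_l^\pm.
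\end{equation}
Each of the two groups contributes at least $N_0e^{(1-\delta)\tau}\ge N_0m\ge N/4$ to $Z$. The other tokens contribute at most $eN$. So one of the groups receives total attention at least $1/14$. Since $\mu$ is the attention of that group times $(1\pm\beta)\rho(V\hat y^\pm)$, we have $c\le\mu\le C$. Summing~\eqref{eq:pv} gives (ii).

For (iii), let $k^\pm$ be the common key of the group $I_l^\pm$, so that $\dot s_{1j}=\ip{\dot q_1}{k^\pm}+\ip{q_1}{\dot k_j}$. Substitute this for the first occurrence of $\dot s$ in~\eqref{eq:der}, and collect the terms with $\dot v_j$ and $\ip{q_1}{\dot k_j}$ in $E_l$. By~\eqref{eq:pv}, what remains is
\[
\tau\mu\sum_\pm\Big(\ip{\dot q_1}{k^\pm}-\sum_{j'}P_{1j'}\dot s_{1j'}\Big)V(b\pm w).
\]
The coefficient of $Vb$ is $O(\tau\|H\|)$. In the coefficient of $Vw$ the sum over $j'$ cancels, leaving
\[
\lambda_l(h_1)=\tau\mu\,\rho(Qx_1)\,\big\langle Qh_1-\ip{q_1}{Qh_1}q_1,\;k^+-k^-\big\rangle.
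\]
By (G3) and the bound on $\beta$, we have $|k^+-k^--2\rho(Ky^+)Kw|\lesssim\eta^{1/2}$ and $|\ip{q_1}{Kw}|\lesssim\eta^{1/2}$. For $h_1=u$, the inner product above thus differs from $2\rho(Ky^+)\ip{Qu}{Kw}$ by an amount $\lesssim\eta^{1/2}$. Now (G2) gives $\lambda_l(u)\ge c\tau$.
\end{proof}

\subsection{An Input That Balances All Layers}

\begin{lemma}\label{lem:brouwer}
There is an input with $\|X^0\|<R_0$ whose trajectory is admissible at every even $l<T$ and satisfies $\|x_j\|_{*,T}\le R_0$ for all $j$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of families of paths $(x_j)_{j\le N}$ on $\{0,\dots,T\}$ with
\[
\|x_1-z_1\|_*\le\eta^{1/2},\qquad\|x_j-z_j\|_*\le\eta^{1/4}\quad(j\ne1).
\]
It is a compact convex subset of a finite-dimensional space. Given a family in $\mathcal K$, form $\hat X$ by overwriting $x_j^l$ with $\hat y_l^\pm(x_1^l)$ whenever $j\in I_l^\pm$. This changes at most one point of each path, by at most $2\eta^{1/4}$. So $\|\hat x_j\|_*\le2R$, and $\hat X^l$ is admissible at each even $l<T$.

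Put $\Delta_j^n=\alpha\sum_{l<n}f_l(\hat X^l)_j$. We claim that
\[
\|\Delta_j\|_*\lesssim\alpha\sqrt m\le\eta.
\]
Delete the terms in which the probe attends to $I_l$ at layer $l$. By Lemma~\ref{lem:one}(i), every remaining load is at most $e^2\sqrt m$, so Lemma~\ref{lem:res} bounds the remaining terms. The deleted terms are bounded by Lemma~\ref{lem:one}(ii), (G5) and~\eqref{eq:sum}. This proves the claim.

Define new paths by
\[
\tilde x_j^n=\begin{cases}
\hat y_l^\pm(x_1^l)+\Delta_j^n-\Delta_j^l,&j\in I_l^\pm,\\
z_j+\Delta_j^n,&j\text{ in no group}.
\end{cases}
\]
Then $\|\tilde x_1-z_1\|_*\lesssim\eta$ and $\|\tilde x_j-z_j\|_*\lesssim\eta^{1/2}$, so the new family lies in $\mathcal K$. The map is continuous and has a fixed point by Brouwer's theorem.

At a fixed point, taking $n=l$ shows that $x_j^l=\hat y_l^\pm(x_1^l)$ for $j\in I_l^\pm$. Thus $\hat X=X$, and therefore $X^{n+1}-X^n=\alpha f_n(X^n)$. The fixed point is the required trajectory.
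\end{proof}

\subsection{Growth along the Balanced Trajectory}

Let $H^l$ be the derivative of this trajectory in the direction $H^0=(u,0,\dots,0)$. Define $a_0=1$ and
\[
a_{l+1}=\begin{cases}a_l+\alpha\nu\,\lambda_l(h_1^l)\ip u{V_lw_l},&l\text{ even},\\ a_l,&l\text{ odd},\end{cases}
\]
and let $p^l=h_1^l-a_lu$ be the remainder. By (G2) and Lemma~\ref{lem:one}(iii), there is a constant $c_0>0$ with $\nu\lambda_l(u)\ip u{V_lw_l}\ge2c_0\tau$. We prove by induction on $n\le T$ that
\begin{equation}\label{eq:cone}
a_{l+1}\ge(1+c_0\tau\alpha)a_l\ \text{ for even }l<n,\qquad
\max_j\|h_j\|_{*,l}\le3a_l\ \text{ for }l\le n.
\end{equation}
The case $n=0$ is clear. Assume~\eqref{eq:cone} for some $n<T$.

For $j\ne1$ we have $h_j^0=0$ and $\Gamma_j\le e^2\sqrt m$. Lemma~\ref{lem:res} gives
\begin{equation}\label{eq:others}
\|h_j\|_{*,l+1}\lesssim\alpha\sqrt m\,a_l\qquad(l\le n).
\end{equation}
Since $a_l$ is nondecreasing up to time $n$, this implies $|E_l|\lesssim\alpha\sqrt m\,a_l$ for even $l\le n$.

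The increments of $p$ up to time $n+1$ are of three kinds.
\begin{enumerate}
\item The feed-forward terms and the attention terms with $j\notin I_l$. Their partial sums have path norm $\lesssim\alpha\sqrt m\,a_n$, by Lemmas~\ref{lem:res} and~\ref{lem:one}(i).
\item The terms $\alpha\nu\chi_lV_lb_l$ and $\alpha\nu\lambda_l(h_1^l)(V_lw_l)^\perp$. They obey the same bound, by (G5) and~\eqref{eq:sum}.
\item The terms $\alpha\nu E_l$. Telescoping~\eqref{eq:cone} gives $\sum_{l<n,\ l\text{ even}}\alpha a_l\le a_n/c_0$, and $\alpha a_n\le a_n$. So the sum of their norms is also $\lesssim\alpha\sqrt m\,a_n$.
\end{enumerate}
Since $p^0=0$, we conclude that
\begin{equation}\label{eq:rem}
\|p\|_{*,n+1}\lesssim\alpha\sqrt m\,a_n.
\end{equation}
If $n$ is even, then $\lambda_n(h_1^n)=a_n\lambda_n(u)+\lambda_n(p^n)$ with $|\lambda_n(p^n)|\lesssim\eta a_n$. Hence $a_{n+1}\ge(1+c_0\tau\alpha)a_n$. For either parity, $a$ is now positive and nondecreasing up to time $n+1$, so $\|a\|_{*,n+1}\le2a_{n+1}$. Together with~\eqref{eq:others} and~\eqref{eq:rem}, this gives $\|h_j\|_{*,n+1}\le3a_{n+1}$ for all $j$, and the induction is complete.

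There are $m$ even layers below $T$, and $c_0\tau\alpha\le1$. By~\eqref{eq:cone} and~\eqref{eq:rem},
\begin{equation}\label{eq:growth}
\log\|H^T\|\ge\tfrac12c_0\tau\alpha m-\Lambda^C\alpha\sqrt m.
\end{equation}

\subsection{The Remaining Blocks}\label{app:tail}

Condition on the first $T$ blocks and fix an input from Lemma~\ref{lem:brouwer}. For $l\ge T$, let $i$ be the first index with $|h_i^l|=\|H^l\|$, and set
\[
\zeta_l=\ip{h_i^l}{(f_l'(X^l)H^l)_i}\big/\|H^l\|^2.
\]
Then $|\zeta_l|\le\kappa$ and $\|H^{l+1}\|\ge(1+\alpha\zeta_l)\|H^l\|$, where $\alpha\kappa\le\frac12$. Changing the sign of $V_l$ or $B_l$ changes the sign of $f_l$, so $\zeta_l$ is symmetric given the earlier blocks. By Azuma's inequality, with probability at least $1-1/D$,
\[
\log\frac{\|H^L\|}{\|H^T\|}\ge\sum_{l\ge T}(\alpha\zeta_l-\alpha^2\kappa^2)\ge-\alpha\kappa\sqrt{2L\log D}-\alpha^2\kappa^2L.
\]
The input lies in the interior of the ball of radius $R$ and $\|H^0\|=1$, so $\Lip_R(F)\ge\|H^L\|$. Adding~\eqref{eq:growth} proves part (b). \qed

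The directions used in this proof are either constant across tokens or supported on one token. Theorem~\ref{thm:lower} therefore also holds when distances between sequences are measured in the Frobenius norm.

\section{Proof of Theorem~\ref{thm:main} and Its Consequences}\label{app:main}

\paragraph{Theorem~\ref{thm:main}.}
The first claim follows from Theorem~\ref{thm:upper}, since $\Lambda^C=L^{o(1)}$. For the second, let $\alpha\ge L^\delta/\Leff$. If $\alpha\ge L^{-1/2+\delta/3}$, Theorem~\ref{thm:lower}(a) gives $\log\Lip_R(F)\ge cL^{2\delta/3}-L^{o(1)}$, which suffices.

Otherwise $\Leff\ge L^{1/2+2\delta/3}$, so $M=\min\{L,N,e^\tau\}$ is at least $\Leff/2$ for large $L$. Take $m=\lfloor L^{5\delta/6}/(8\alpha)\rfloor$. Then $m\to\infty$, and
\[
m\le\tfrac14L^{-\delta/6}M\le\tfrac14M^{1-\delta/6},\qquad\alpha^2m\le L^{-1/2+7\delta/6}\le L^{-1/5}.
\]
Thus Theorem~\ref{thm:lower}(b) applies with $\delta/6$ in place of $\delta$. It gives $\log\Lip_R(F)\ge cL^{5\delta/6}-L^{2\delta/3+o(1)}$, which exceeds $L^{\delta/2}$ for large $L$. \qed

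\paragraph{Corollary~\ref{cor:tight}.}
The upper bound is Lemma~\ref{lem:product}. For the lower bound, use Theorem~\ref{thm:lower}(b) with $\delta=\frac12$ and $m=L/2$. When the constant in the corollary is large enough, the hypotheses hold and the error term, which is $\lesssim\alpha\sqrt L$, is at most half of the main term. \qed

\paragraph{Proposition~\ref{prop:fixed}.}
The state $X^l$ is independent of block $l$. Given $X^l$ and $K_l$, each query is rotation invariant with norm at most $1$. By (S2), all logits satisfy $\tau|s_{ij}^l|\le1$ outside an event of probability at most $LN^2e^{-D/(2\tau^2)}$. Then $P_{ij}^l\le e^2/N$ and $\Gamma_i\le e^2\sqrt L$. Repeat the two estimates of Appendix~\ref{app:upper} at this input, using this bound in place of Lemma~\ref{lem:load}. \qed

\paragraph{Proposition~\ref{prop:global}.}
Let $W_l$ stand for $Q_l$, $K_l$ or $V_l$. For unit $z$, the variable $(\frac14-|W_lz|)_+$ is bounded and vanishes outside an event of exponentially small probability, by~\eqref{eq:sv}. It is therefore small. By Lemma~\ref{lem:net}, with high probability every vector $x$ has only $\lesssim1$ exceptional layers, at which $|W_lx|<|x|/8$ for one of the three matrices.

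Consider paths satisfying~\eqref{eq:fwd}, and put $r_j=1+|x_j^0|\ge\|x_j\|_*$. At layers that are not exceptional for $x_j^0$, we have $|W_lx_j^l|\ge|x_j^0|/8-1$, and hence $\rho(W_lx_j^l)\le C/r_j$. These factors cancel the path norms in (I1) and (I2). At exceptional layers we use $|s_{ij}^l|,|v_j^l|\le1$.

This proves the first two bounds of Lemma~\ref{lem:att} for inputs of any size, and the third follows as before. With $\sigma=0$, Lemmas~\ref{lem:load} and~\ref{lem:res} use nothing else. The argument of Appendix~\ref{app:upper} with $\dot W=0$ then applies to every input. \qed

\section{Comparison with Existing Works}

The architecture, the initialization and the product bound come from Qi et al.~\cite{qi}. The bounds in~\cite{qi,large,wong} cover arbitrary bounded weights, where the need for $1/L$ is easy to see by repeating one layer. Theorem~\ref{thm:lower} concerns independent layers, which have to be brought into alignment by the input alone. The worst-token norm is used in~\cite{large,emadi} to obtain bounds independent of the context length.

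The idea of measuring residual networks in $p$-variation is taken from Bayer et al.~\cite{bayer}. We combine it with the attention load, which tracks the dependence on $N$ and $\tau$. Growth above $1/\sqrt L$, as in Theorem~\ref{thm:lower}(a), is known for residual networks~\cite{hayou,marion}, and we include its proof only for completeness. Dirksen et al.~\cite{dirksen} give two-sided estimates for the Lipschitz constants of random ReLU networks, which have neither shortcuts nor attention.

It is well known that softmax needs logits of order $\log N$ to select among $N$ tokens; see Chen et al.~\cite{chen} for the resulting phase transition in one layer. In Theorem~\ref{thm:main} the relevant comparison is between $\tau$ and $\log L$, even when $N$ is unlimited.

Inputs adapted to random attention weights have been used to prove universality~\cite{hsu,liu}. Our reference tokens are chosen in a similar spirit. Here, however, they must have bounded norm and act through a growing number of layers with bounded logits, which is the reason for the balancing and fixed point arguments.

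\end{document}
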